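# Tight Bounds for Compiling Naive Bayes Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan and Darwiche showed that a two-class naive Bayes classifier with $n$ attributes of at most $b$ values can be converted into an Ordered Decision Diagram (ODD) with $O(b^{n/2})$ nodes, in time $O(nb^{n/2})$. We determine the complexity of this conversion up to a constant factor, for every fixed number $m$ of classes. We give an algorithm whose output size and running time are both $O(b^{(1-1/m)n})$. We then prove that most naive Bayes classifiers require $\Omega(b^{(1-1/m)n})$ nodes under *every* attribute order. For linear threshold functions, this raises the best lower bound valid for all orders from $2^{\Omega(n^{1-\epsilon})}$ to the optimal $\Omega(2^{n/2})$. We also settle, up to a polynomial factor, the size of circuits in decomposable negation normal form (DNNF). It is $b^{n/2}$ for every fixed number of classes, whereas the previous lower bound was $2^{\Omega(\sqrt n)}$.

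## 1 Introduction

A Bayesian network classifier uses probabilities to reach its decisions, but the decisions themselves form a discrete function from instances to classes. Once this function is available as an Ordered Decision Diagram (ODD), one can efficiently count the instances in a class, compare two classifiers, or explain a decision [3, 16].

Chan and Darwiche [3] introduced this approach for naive Bayes classifiers with two classes. Their main result (Theorem 3.2 in [3]) concerns $n$ attributes with at most $b$ values each. Under any attribute order, it gives an ODD with $O(b^{n/2})$ nodes in time $O(nb^{n/2})$. They sketched an extension to more classes without bounding the size of the diagram, and they proposed searching for better attribute orders. Later work has covered latent-tree classifiers [16], and general multi-class networks with bounds in terms of a width parameter [19].

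We consider three questions that remain for naive Bayes classifiers:

- What does the conversion cost when there are $m$ classes?
- How much can be saved by choosing the best attribute order?
- How much can be saved by using decomposable negation normal form (DNNF) [6], which includes ODDs, read-once branching programs and sentential decision diagrams?

The last two questions have been studied for $b=m=2$, where the classifiers are linear threshold functions. Hosaka, Takenaga, Kaneda and Yajima [11] proved an upper bound of $O(2^{n/2})$ and matched it for one prescribed order. For the best order, their lower bound was $2^{\Omega(\sqrt n)}$. Takenaga, Nouzoe and Yajima [18] improved this to $2^{\Omega(n^{1-\epsilon})}$. For DNNFs, de Colnet [7] proved $2^{\Omega(\sqrt n)}$. These are the strongest earlier bounds we know of, and Table 1 compares them with ours. The earlier lower bounds are for explicit functions, while ours are for random ones.

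| | Earlier, two classes | This paper, $m$ classes |
|---|---|---|
| ODD size, upper bound | $O(b^{n/2})$ [3, 11] | $O(b^{(1-1/m)n})$ |
| Time to build the ODD | $O(nb^{n/2})$ [3] | $O(b^{(1-1/m)n})$ |
| ODD size, lower bound for all orders | $2^{\Omega(n^{1-\epsilon})}$ [18] | $\Omega(b^{(1-1/m)n})$ |
| DNNF size, upper bound | $O(b^{n/2})$ [3, 11] | $O(n^{m-1}b^{n/2})$ |
| DNNF size, lower bound | $2^{\Omega(\sqrt n)}$ [7] | $b^{n/2}/n^{O(1)}$ |

Table 1: Bounds on compiling naive Bayes classifiers.

Section 2 defines multi-class naive Bayes classifiers and counts those obtainable by changing the prior. Section 3 gives the conversion algorithm, and Section 4 shows that it is optimal. Section 5 treats DNNFs, Section 6 extends the size bound to augmented networks, and Section 7 concludes. All proofs are in Appendix A. Throughout, $b,m\ge2$ are fixed, and implicit constants may depend on them.

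## 2 Naive Bayes Classifiers

A naive Bayes network has a class variable $C$, which is the only parent of each attribute in $\mathbf E=\{E_1,\dots,E_n\}$. Let the values of $C$ be $c_0,\dots,c_d$, where $d=m-1$. We write $\|\mathbf X\|$ for the number of instantiations of a set of attributes $\mathbf X$.

Fix thresholds $\rho_1,\dots,\rho_d\in\mathbb R$. The *prior log-odds* $\mu$ and the *weights of evidence* $w_{e_i}$ are the vectors in $\mathbb R^d$ with coordinates

$$\mu_j=\log\frac{Pr(c_j)}{Pr(c_0)}-\rho_j,\qquad (w_{e_i})_j=\log\frac{Pr(e_i\mid c_j)}{Pr(e_i\mid c_0)}.$$

If a parameter is zero, we replace its logarithm by a sufficiently negative number. This affects no instance of positive probability. For $u\in\mathbb R^d$, put $u_0=0$, and let $\mathrm{top}(u)$ be the largest $j\in\{0,\dots,d\}$ that maximizes $u_j$.

**Definition 2.1** *The naive Bayes classifier of the network maps an instance $\mathbf e=e_1,\dots,e_n$ to*

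$$F(\mathbf e)=\mathrm{top}\Big(\mu+\sum_{i=1}^n w_{e_i}\Big).$$

With all thresholds zero, $F$ returns a most probable class. With $m=2$, it is exactly the classifier of [3].

### 2.1 Changing the Prior Log-Odds

Observing some attributes leaves a classifier over the others, with the same weights and a shifted prior. So the size of an ODD depends on how many classifiers can be obtained by changing $\mu$.

**Theorem 2.1** *Two naive Bayes classifiers with the same weights of evidence are equal iff they assign the same number of instances to each class. Hence at most $\binom{\|\mathbf E\|+d}{d}$ classifiers can be obtained by changing the prior log-odds.*

For two classes this is the bound $\|\mathbf E\|+1$ of [3]. For three classes and three binary attributes it gives $45$ classifiers, out of $3^8=6561$ functions. The count is familiar in tropical geometry, where the cells of an arrangement are indexed by their coarse types [8]. We include a direct proof that also handles ties.

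## 3 Converting a Multi-Class Classifier into an Ordered Decision Diagram

**Definition 3.1** *An ODD for the order $(E_1,\dots,E_n)$ is a rooted directed acyclic graph whose sinks are labelled with classes. Each other node is labelled with an attribute and has one outgoing edge per value of that attribute. Attribute indices increase along every path. The ODD maps an instance to the label of the sink at the end of the path that the instance selects.*

### 3.1 Building the ODD

The algorithm of [3] works depth first, and locates each new node in a cache by binary search. We instead work one depth at a time and keep the nodes sorted, using the list merging of Horowitz and Sahni [10].

A node at depth $k$ carries a vector $u=\mu+w_{e_1}+\dots+w_{e_k}$. For each pair of classes $h<j$, let $L_k^{hj}$ be the sorted list of the numbers $s_h-s_j$, where $s=w_{e_{k+1}}+\dots+w_{e_n}$ ranges over the instantiations of the remaining attributes. The *signature* of $u$ records, for each pair $h<j$, how many entries of $L_k^{hj}$ are at most $u_j-u_h$. Nodes with equal signatures represent the same classifier. Signatures are needed only beyond depth $k^*=\lfloor dn/m\rfloor$, where the lists are short.

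---
**Algorithm 1** Returns an ODD for $F$ with respect to the order $(E_1,\dots,E_n)$. The set $V_k$ of nodes at depth $k$ is stored once for each pair $h<j$, sorted by $u_j-u_h$.

1. Set $L_n^{hj}=(0)$. For $k=n-1,\dots,k^*+1$, obtain $L_k^{hj}$ by merging shifted copies of $L_{k+1}^{hj}$.
2. Let $V_0$ consist of a root with vector $\mu$.
3. For $k=1,\dots,n$:
   - Give each node $u\in V_{k-1}$ a child $u+w_{e_k}$ for each value $e_k$. Obtain the sorted lists for $V_k$ by merging shifted copies of those for $V_{k-1}$.
   - If $k>k^*$, compute all signatures by scanning these lists alongside the lists $L_k^{hj}$. Radix sort the signatures, keep one node per signature, and redirect incoming edges to the nodes kept.
4. Label each $u\in V_n$ with $\mathrm{top}(u)$, and merge sinks with equal labels.
5. For $k=n-1,\dots,0$, merge the nodes of $V_k$ that have the same tuple of children, using radix sort as in [17].
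---

As in [3], additions, comparisons and pointer operations have unit cost.

**Theorem 3.1** *For any attribute order, Algorithm 1 returns an ODD for $F$ whose number of nodes is at most*

$$\sum_{k=0}^n\min\left\{\|E_1,\dots,E_k\|,\ \binom{\|E_{k+1},\dots,E_n\|+m-1}{m-1}\right\}.$$

*If each attribute has at most $b$ values, both the size of the ODD and the running time are $O(b^{(1-1/m)n})$.*

For $m=2$, the sum is that of Theorem 3.2 in [3], and the time bound is smaller by a factor of $n$.

## 4 A Matching Lower Bound for Every Attribute Order

Theorem 3.1 makes no use of the attribute order, so one may hope that the best of the $n!$ orders does much better. For most networks it does not.

A *random network* has $m$ classes and $n$ attributes with $b$ values each. Its prior and its distributions $Pr(E_i\mid c_j)$ are drawn independently and uniformly from their probability simplices. The thresholds are arbitrary constants.

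**Theorem 4.1** *For every $\epsilon>0$ there is $\kappa>0$ such that the following holds for all sufficiently large $n$. With probability at least $1-\epsilon$, every ODD for the classifier of a random network, under every attribute order, has at least $\kappa\, b^{(1-1/m)n}$ nodes.*

Theorems 3.1 and 4.1 have the following consequences.

- The worst-case ODD size under the best order is $\Theta(b^{(1-1/m)n})$. Algorithm 1 is therefore optimal in the worst case, in both size and time.
- The worst-case size of an ordered binary decision diagram for a linear threshold function, under the best order, is $\Theta(2^{n/2})$. This closes the gap left by [11, 18].
- The bound $O(b^{n/2})$ fails for three or more classes.
- With probability at least $1-\epsilon$, the best and worst orders of a random network are within a constant factor of each other. The experiments in [3] found a factor of about two among the orders tried. We do not estimate the constant.

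The proof splits the order into a prefix of about $(1-1/m)n$ attributes and a suffix of about $n/m$. The suffix supplies about $b^{n/m}$ decision boundaries in each of $d$ directions. If the weight sums of both parts are well spread, then the prefix sums fall into $\Omega(b^{dn/m})$ different cells, and each such cell needs its own node.

Random weights were used by Chvátal [5] to obtain hard knapsack instances. It is also standard that the subset sums of one fixed set of random weights are well spread [13]. Here we need this for exponentially many sets at once, with only a constant loss. The key step, Lemma A.2, adds the attributes of a set one at a time and tracks a Fourier measure of unevenness. No step increases this measure, and each step divides it by almost $b$ except with exponentially small probability. A union bound then shows that every set has only a constant number of failed steps.

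## 5 Converting a Classifier into a Decomposable Circuit

**Definition 5.1** *A DNNF is a circuit of and-gates and or-gates over constants and literals $E_i=e_i$, in which the children of each and-gate mention disjoint sets of attributes. It is deterministic if the children of each or-gate are mutually exclusive. Its size is its number of edges. It represents class $c_j$ if it accepts exactly the instances with $F(\mathbf e)=j$.*

A DNNF need not follow any attribute order, and it can be exponentially smaller than every equivalent ODD [6]. For two-class naive Bayes classifiers, the next theorem shows that it typically saves at most a polynomial factor.

**Theorem 5.1** *There is a constant $D$ such that, with probability tending to $1$, every DNNF representing any one class of a random network has size at least $b^{n/2}/n^D$.*

The proof uses the rectangle method of Bova, Capelli, Mengel and Slivovsky [2]. Following de Colnet [7], we apply it to instances at the decision boundary. To reach the exponent $n/2$, we split the attributes into three sets of size at most $n/2$, and show that no such set has many weight sums in a short interval.

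This exponent is attained for every number of classes. The construction is Bentley's multidimensional divide-and-conquer [1], which was applied to systems of linear inequalities in [12].

**Theorem 5.2** *If each attribute has at most $b$ values, every class of a naive Bayes classifier has a deterministic DNNF of size $O(n^{m-1}b^{n/2})$.*

With three classes, for example, ODDs typically need on the order of $b^{2n/3}$ nodes, while DNNFs need $b^{n/2}$ edges up to a polynomial factor.

## 6 Extending the Framework

An augmented naive Bayes network also allows edges between attributes. Its classifier is defined by applying $\mathrm{top}$ to the posterior log-odds minus the thresholds. Chan and Darwiche [3] treat two-class networks whose attributes split into conditionally independent groups of bounded size.

Theorem 2.1 allows a weaker assumption. Define the *attribute graph* as the moral graph of the network with $C$ deleted. We order the attributes along a path decomposition of this graph, as in the approximate compilation described in [4].

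**Theorem 6.1** *If the attribute graph has pathwidth $p$ and each attribute has at most $b$ values, then the classifier has an ODD with $O(b^{(1-1/m)n+p/m})$ nodes.*

Graphs of bounded treewidth have pathwidth $O(\log n)$. So the size bound of Theorem 3.1 holds, up to a polynomial factor and under a suitable order, for all augmented networks of bounded treewidth. This includes tree augmented networks.

## 7 Conclusion

Converting an $m$-class naive Bayes classifier into an ODD takes $\Theta(b^{(1-1/m)n})$ time and space in the worst case. For most networks, no attribute order improves on this by more than a constant factor. DNNFs reduce the size to $b^{n/2}$, up to a polynomial factor, and no further. It remains open to find explicit classifiers that attain these bounds, and to determine the polynomial factor for DNNFs.

## A Proofs

**Proof of Theorem 2.1** Let $F$ and $F'$ have priors $\mu$ and $\mu'$, and put $\delta=\mu'-\mu$. Suppose that an instance with weight sum $s$ has $F(\mathbf e)=h\ne j=F'(\mathbf e)$. Then

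$$s_h+\mu_h\ge s_j+\mu_j\qquad\text{and}\qquad s_j+\mu'_j\ge s_h+\mu'_h.$$

By the tie-breaking rule, one of these inequalities is strict, so $\delta_j>\delta_h$. Therefore $F\ne F'$ implies $\sum_{\mathbf e}\delta_{F'(\mathbf e)}>\sum_{\mathbf e}\delta_{F(\mathbf e)}$. The two sums are equal if the class counts agree, so the class counts determine the classifier. They are $d+1$ nonnegative integers with sum $\|\mathbf E\|$, which gives the bound. □

**Proof of Theorem 3.1** The value $\mathrm{top}(u+s)$ is determined by the truth values of $s_h-s_j\le u_j-u_h$ for $h<j$. The signature of $u$ determines these for every remaining weight sum $s$. So Step 3 merges only equivalent nodes, and the output represents $F$.

After Step 5, backward induction shows that distinct nodes at the same depth represent distinct classifiers. At depth $k$ there are thus at most $\|E_1,\dots,E_k\|$ nodes, and also at most the number allowed by Theorem 2.1. This proves the displayed bound.

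For $k\le k^*$ we have $|V_k|\le b^k$. For $k>k^*$, the signature is constant on each face of an arrangement of $O(b^{n-k})$ hyperplanes in $\mathbb R^d$. An arrangement of $N$ hyperplanes has $O(N^d)$ faces, so $O(b^{d(n-k)})$ nodes are kept. Summing the two geometric series gives $\sum_k|V_k|=O(b^{dn/m})$.

Merging at most $b$ sorted lists takes linear time, so Step 1 takes time $O(b^{n/m})$. Iteration $k$ of Step 3 takes time $O(|V_{k-1}|)$, plus $O(b^{n-k})$ if $k>k^*$, because a signature consists of $O(1)$ integers between $0$ and $b^{n-k}$. Steps 4 and 5 take time $O(\sum_k|V_k|)$. The total is $O(b^{dn/m})$. □

**Notation for random networks.** We write $\mathbb P$ for probability over the network, and "w.h.p." for "with probability tending to $1$ as $n\to\infty$". We assume that $n$ is large, and put $\alpha=1/(4m)$. Attributes are identified with their indices, and their values with $1,\dots,b$.

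A uniform point of a simplex is a normalized vector of independent standard exponential variables. So we may write $Pr(E_i=v\mid c_j)=X_{ivj}/\sum_{v'}X_{iv'j}$, with all $X_{ivj}$ independent standard exponentials. Define $g_{iv}\in\mathbb R^d$ by $(g_{iv})_j=\log(X_{ivj}/X_{iv0})$.

The vectors $g_{iv}$ are i.i.d. and have finite moments of all orders. The variable $\log X_{ivj}$ has density $e^{t-e^t}\le1$. Conditioning on $X_{iv0}$ shows that $g_{iv}$ has density at most $1$, as does each of its coordinates. The same then holds for $g_{iv}-g_{iv'}$ when $v\ne v'$.

Let $w_{iv}$ be the weight of evidence of $E_i=v$, and let bars denote averages over $v$. Since $w_{iv}-g_{iv}$ does not depend on $v$, we can put $z_{iv}=w_{iv}-\bar w_i=g_{iv}-\bar g_i$. For an instantiation $x$ of a set $A$ of attributes, define

$$S(x)=\frac1{\sqrt n}\sum_{i\in A}z_{ix_i},\qquad \theta=\frac1{\sqrt n}\Big(\mu+\sum_{i=1}^n\bar w_i\Big).$$

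Then $F(\mathbf e)=\mathrm{top}(\theta+S(\mathbf e))$. We call $\theta+S(\mathbf e)$ the *score* of $\mathbf e$.

The vectors $\bar w_i$ are i.i.d. with finite variance, and have mean zero by symmetry of the classes. Thus $\mathbb E|\theta|^2=O(1)$, and for every $\epsilon>0$ there is $R_0$ with

$$\mathbb P(|\theta|\le R_0)\ge1-\epsilon/2.\tag{1}$$

Let $a_i=\max_v|z_{iv}|$. By the law of large numbers, there is a constant $C_0$ such that w.h.p.

$$\sum_i a_i^2\le C_0n\quad\text{and}\quad\sum_i a_i^3\le C_0n.\tag{2}$$

Finally, let $\varphi_i(\xi)=\frac1b\sum_v e^{\mathrm i\langle\xi,z_{iv}\rangle}$ and $\varphi_A=\prod_{i\in A}\varphi_i$. Then $|\varphi_i|\le1$, and

$$|\varphi_i(\xi)|^2=\frac1b+\frac1{b^2}\sum_{v\ne v'}\cos\langle\xi,g_{iv}-g_{iv'}\rangle.\tag{3}$$

**Lemma A.1** *There is $\gamma>0$ such that w.h.p., for all $A$ with $|A|\ge\alpha n$ and all $|\xi|\le b^n$,*

$$|\varphi_A(\xi)|\le\exp\big(-\gamma n\min\{1,|\xi|^2\}\big).$$

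**Proof** Put $Y_i=g_{i1}-g_{i2}$ and $\omega(\xi)=\min\{1,|\xi|\}$. Let $\ell_i(\xi)$ be the distance from $\langle\xi,Y_i\rangle$ to $2\pi\mathbb Z$. By (3) and the inequality $1-\cos t\ge2t^2/\pi^2$ for $|t|\le\pi$,

$$|\varphi_i(\xi)|^2\le\exp\big(-4\ell_i(\xi)^2/(\pi b)^2\big).\tag{4}$$

For $0<\eta\le1$, let $q(\eta)=\sup_{\xi\ne0}\mathbb P(\ell_i(\xi)\le2\eta\omega(\xi))$. Within a ball of radius $T$ about the origin, this event confines $Y_i$ to at most $T|\xi|+2$ slabs of width $4\eta\omega(\xi)/|\xi|$. Hence

$$q(\eta)\le\mathbb P(|Y_i|>T)+4\eta(T+2)(2T)^{d-1}$$

for every $T$. It follows that $q(\eta)\to0$ as $\eta\to0$. Fix $\eta$ with $2b^{2d}q(\eta)^{\alpha/2}<1$.

Let $\Gamma$ consist of the nonzero points of $n^{-4}\mathbb Z^d$ with norm at most $2b^n$, so that $|\Gamma|\le b^{2dn}$. For $\xi\in\Gamma$, the probability that at least $\alpha n/2$ indices satisfy $\ell_i(\xi)\le2\eta\omega(\xi)$ is at most $2^nq(\eta)^{\alpha n/2}$. So w.h.p. this happens for no $\xi\in\Gamma$. By (2), we may also assume that $|Y_i|\le n$ for all $i$.

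If $1/n\le|\xi|\le b^n$, then moving $\xi$ to a nearest point of $\Gamma$ changes $\ell_i$ and $\omega$ by $O(n^{-3})$. Thus $\ell_i(\xi)\ge\eta\omega(\xi)$ for all but at most $\alpha n/2$ indices. For $|\xi|\le1/n$, this inequality reads $|\langle\xi,Y_i\rangle|\ge\eta|\xi|$, so the same conclusion follows by scaling from $|\xi|=1/n$.

Every $A$ with $|A|\ge\alpha n$ therefore contains at least $\alpha n/2$ indices with $\ell_i(\xi)\ge\eta\omega(\xi)$. Multiplying (4) over these indices proves the lemma. □

**Lemma A.2** *There is a constant $K$, depending only on $b$ and $m$, with the following property. Let $k\ge2\alpha n$, let $\tau\ge n^{-d}$, and let $H\subseteq\{\xi:1\le|\xi|\le b^n\}$ have volume at most $\tau b^k$. These may depend on $n$ but not on the network. Then w.h.p. every $A$ of size $k$ satisfies*

$$\int_H|\varphi_A(\xi)|^2\,d\xi\le K\tau.$$

**Proof** Fix $A$, let $A_t$ consist of its first $t$ attributes, and put

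$$Q_t=\int_H|\varphi_{A_t}|^2,\qquad M_t=\max\{Q_t,\tau b^{k-t}\}.$$

Then $M_0=\tau b^k$ and $M_{t+1}\le M_t$. For $0\le t<k$, call step $t$ *regular* if $t<\alpha n$ or $\sup_H|\varphi_{A_t}|\le e^{-\gamma n}$. This depends only on the parameters of $A_t$. Call the step *bad* if it is regular and $Q_{t+1}>(1/b+1/n)M_t$.

Condition on the parameters of $A_t$, and let $i$ be the next attribute. By (3),

$$Q_{t+1}=\frac{Q_t}b+\frac1{b^2}\sum_{v\ne v'}G(g_{iv}-g_{iv'}),\qquad\text{where } G(y)=\int_H|\varphi_{A_t}(\xi)|^2\cos\langle\xi,y\rangle\,d\xi.$$

Each difference $g_{iv}-g_{iv'}$ has density at most $1$. So Plancherel's theorem gives

$$\mathbb E\,G(g_{iv}-g_{iv'})^2\le\int_{\mathbb R^d}G^2\le(2\pi)^d\int_H|\varphi_{A_t}|^4\le(2\pi)^dM_t\sup_H|\varphi_{A_t}|^2.$$

A bad step requires $|G(g_{iv}-g_{iv'})|>M_t/n$ for some $v\ne v'$. By Markov's inequality, its conditional probability is at most

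$$b^2(2\pi)^dn^2\,\frac{\sup_H|\varphi_{A_t}|^2}{M_t}.$$

If $t<\alpha n$, then $M_t\ge n^{-d}b^{\alpha n}$ and the supremum is at most $1$. At any other regular step, $M_t\ge n^{-d}$ and the supremum is at most $e^{-2\gamma n}$. So the conditional probability of a bad step is always at most $e^{-\beta n}$, for a constant $\beta>0$ depending only on $b$ and $m$.

Let $J=\lceil1/\beta\rceil$. The probability that some set $A$ has at least $J$ bad steps is at most $2^nn^Je^{-\beta Jn}=o(1)$. By Lemma A.1, w.h.p. all steps of all sets are regular. A regular step that is not bad has $M_{t+1}\le(1+b/n)M_t/b$. So w.h.p., for every $A$,

$$Q_k\le M_k\le b^J(1+b/n)^k\,\tau\le b^Je^b\,\tau.\qquad\square$$

For a positive vector $\delta\in\mathbb R^d$, we say that $A$ *$\delta$-covers* a point $u$ if some instantiation $x$ of $A$ has $|S(x)_j-u_j|\le\delta_j$ for $j=1,\dots,d$.

**Lemma A.3** *For all $R,\eta>0$ there is $\sigma\in(0,1)$ with the following property. Let $k\ge2\alpha n$ and $\delta\in(0,\sigma]^d$ satisfy $\delta_1\cdots\delta_d\ge b^{-k}/\sigma$. These may depend on $n$ but not on the network. Then w.h.p. every $A$ of size $k$ $\delta$-covers all of $[-R,R]^d$ except a set of volume at most $\eta$.*

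**Proof** We use a standard kind of band-limited test function. Take a nonzero real Schwartz function $\psi_0$ with compactly supported Fourier transform, rescaled so that $\int|u|^2\psi_0^2<\int\psi_0^2$. Let $\psi$ be the positive multiple of $(1-|u|^2)\psi_0(u)^2$ that has integral $1$. Then $\psi(u)\le0$ for $|u|\ge1$. Its transform $\hat\psi(\zeta)=\int\psi(u)e^{\mathrm i\langle\zeta,u\rangle}du$ is smooth, equals $1$ at the origin, and vanishes outside some cube $[-L,L]^d$.

Put $\Phi(\zeta)=\varphi_A(\zeta/\sqrt n)$. This is the characteristic function of $S(x)$ for a uniform instantiation $x$ of $A$. With products and quotients by $\delta$ taken coordinatewise, define

$$f(u)=\frac{1}{b^k\delta_1\cdots\delta_d}\sum_x\psi\Big(\frac{u-S(x)}\delta\Big)=\frac1{(2\pi)^d}\int\Phi(\zeta)\hat\psi(\delta\zeta)e^{-\mathrm i\langle\zeta,u\rangle}d\zeta.$$

If $u$ is not covered, then $f(u)\le0$. Write $f=f_1+f_2$, where $f_1$ is the part of the integral with $|\zeta|<\sqrt n$. We assume (2) and the conclusion of Lemma A.1. All estimates below are uniform in $A$, and their implicit constants do not depend on $\sigma$.

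*Low frequencies.* For $|\zeta|<\sqrt n$ we have $|\Phi(\zeta)|\le e^{-\gamma|\zeta|^2}$. For uniform $x$, the vector $S(x)$ has mean zero. Let $\Sigma$ be its covariance matrix. Expanding the last inequality at the origin gives $\Sigma\succeq2\gamma I$, and (2) gives $\Sigma\preceq C_0I$. So the centered normal density $N_\Sigma$ is at least $2q_0$ on $[-R,R]^d$, for a constant $q_0>0$ depending only on $R$, $b$ and $m$.

Let $s_i=\frac1{2nb}\sum_v\langle\zeta,z_{iv}\rangle^2$. Taylor's theorem, together with $|e^{-s}-1+s|\le s^{3/2}$ for $s\ge0$, gives

$$|\varphi_i(\zeta/\sqrt n)-e^{-s_i}|\le a_i^3|\zeta|^3n^{-3/2}.$$

Both terms on the left have modulus at most $1$. Telescoping the product over $i\in A$ and using (2), we get

$$\big|\Phi(\zeta)-e^{-\zeta^T\Sigma\zeta/2}\big|\le C_0|\zeta|^3/\sqrt n.$$

We also have $|\hat\psi(\delta\zeta)-1|=O(\sigma|\zeta|)$. By Fourier inversion, $\sup_u|f_1(u)-N_\Sigma(u)|$ is at most

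$$O(\sigma)\int|\zeta|e^{-\gamma|\zeta|^2}d\zeta+\int\min\Big\{2e^{-\gamma|\zeta|^2},\frac{C_0|\zeta|^3}{\sqrt n}\Big\}d\zeta+\int_{|\zeta|\ge\sqrt n}e^{-\gamma|\zeta|^2}d\zeta.$$

This is $O(\sigma)+o(1)$, and so is at most $q_0$ for small $\sigma$ and large $n$. Hence $|f_2(u)|\ge q_0$ at every uncovered point of $[-R,R]^d$.

*High frequencies.* Let

$$H=\{\xi:\ |\xi|\ge1,\ \ |\xi_j|\le L/(\delta_j\sqrt n)\text{ for all }j\}.$$

Since $\delta_j\ge\delta_1\cdots\delta_d\ge b^{-n}$, all points of $H$ have norm at most $b^n$. The volume of $H$ is at most $\tau b^k$, where $\tau=(2L)^d\sigma n^{-d/2}\ge n^{-d}$. By Plancherel's theorem and Lemma A.2, w.h.p. every $A$ of size $k$ has

$$\int|f_2|^2=O\Big(n^{d/2}\int_H|\varphi_A|^2\Big)=O(\sigma).$$

The uncovered part of $[-R,R]^d$ therefore has volume $O(\sigma/q_0^2)$. This is at most $\eta$ for small $\sigma$. □

For the two lower bounds, fix $\epsilon>0$ and assume that $|\theta|\le R_0$, as in (1). Let $\sigma$ be given by Lemma A.3 for $R=R_0+3$ and $\eta=1/(2m)$. We use the following consequence of that lemma.

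**Lemma A.4** *Let $k\ge2\alpha n$ and $\sigma^{-d}b^{-k}\le\Delta\le\sigma$ depend only on $n$. Then w.h.p. the following holds for every $A$ of size $k$, every $j\in\{1,\dots,d\}$, and every vector $\vartheta$ with $|\vartheta|\le R_0$. For all $t\in[-2,2]$ outside a set of measure at most $\eta$, some instantiation $x$ of $A$ has*

$$|\vartheta_j+S(x)_j-t|\le\Delta,\qquad \vartheta_h+S(x)_h\le-1\quad\text{for all }h\in\{1,\dots,d\}\setminus\{j\}.$$

**Proof** For each $j$, apply Lemma A.3 with $\delta_j=\Delta$ and with $\delta_h=\sigma$ for $h\ne j$. Suppose that there is no such $x$ for a given $t$. Then every point $u-\vartheta$ with $u_j=t$ and $u_h\in[-3,-2]$ for $h\ne j$ is an uncovered point of $[-R,R]^d$. The claim follows from Fubini's theorem. □

**Proof of Theorem 4.1** Let $\ell=\lceil n/m\rceil$ and $\Delta=\sigma^{-d}b^{1-n/m}$. Lemma A.3 applies to sets of size $n-\ell$ with $\delta=(\Delta,\dots,\Delta)$, and Lemma A.4 applies to sets of size $\ell$. For large $n$, with probability at least $1-\epsilon$, both conclusions hold and $|\theta|\le R_0$.

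Take any attribute order. Let $A$ be its first $n-\ell$ attributes, and let $B$ be the rest. Let $U$ be the set of points $u\in[-1,0]^d$ that satisfy both of the following conditions:

1. Some instantiation $x^u$ of $A$ has $|\theta_j+S(x^u)_j-u_j|\le\Delta$ for all $j\in\{1,\dots,d\}$.
2. For each $j\in\{1,\dots,d\}$, some instantiation $y^{u,j}$ of $B$ has $|S(y^{u,j})_j+u_j+3\Delta|\le\Delta$, with the other $d-1$ coordinates of $S(y^{u,j})$ at most $-1$.

The first condition excludes volume at most $\eta$, and the second at most $d\eta$. So $U$ has volume at least $1/2$. Choose a maximal subset $U'\subseteq U$ whose points are more than $6\Delta$ apart in the maximum norm. The cubes of side $12\Delta$ centered at these points cover $U$. Hence

$$|U'|\ge\tfrac12(12\Delta)^{-d}=\kappa\,b^{dn/m},$$

where $\kappa>0$ does not depend on $n$.

Take distinct $u,u'\in U'$. Exchanging them if necessary, we have $u'_j>u_j+6\Delta$ for some $j$. Let $y=y^{u,j}$. Coordinate $j$ of the score is at most $-\Delta$ for the instance $(x^u,y)$, and it exceeds $\Delta$ for $(x^{u'},y)$. The other $d-1$ coordinates of both scores are at most $\Delta-1<0$. Therefore

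$$F(x^u,y)=0\qquad\text{and}\qquad F(x^{u'},y)=j.$$

In any ODD for this order, follow $x^u$ until the first node not labelled with an attribute of $A$. The last display shows that these nodes are distinct for distinct $u\in U'$. □

For Theorem 5.1 we need one more lemma. Let $\nu=\lfloor n/2\rfloor$. For an instantiation $x$ of $A$, let $T(x)=\sum_{i\in A}(g_{ix_i})_1$. This differs from $\sqrt n\,S(x)_1$ by a quantity that does not depend on $x$.

**Lemma A.5** *There is a constant $D_0$ such that w.h.p. the following holds. For every $A$ with $|A|\le\nu$ and every interval $I$ of length $b^{-\nu}/n$, at most $n^{D_0}$ instantiations $x$ of $A$ have $T(x)\in I$.*

**Proof** It suffices to treat $|A|=\nu$, since a smaller set can be extended by attributes with fixed values. Encode $x$ as the vector $\chi(x)\in\{0,1\}^{A\times\{1,\dots,b\}}$ that has its ones at the positions $(i,x_i)$. Call a tuple $(x^1,\dots,x^r)$ *independent* if its encodings are linearly independent. Call it *close* if its values under $T$ lie in an interval of length $b^{-\nu}/n$.

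For an independent tuple, the integer matrix with rows $\chi(x^t)-\chi(x^1)$, $t=2,\dots,r$, has a square submatrix of order $r-1$ whose determinant is at least $1$ in absolute value. Condition on the variables $(g_{iv})_1$ that belong to the other columns. The vector of differences $T(x^t)-T(x^1)$ then has density at most $1$. So the tuple is close with probability at most $(2b^{-\nu}/n)^{r-1}$.

Consequently, suppose that a fixed family of independent tuples makes up a fraction $\phi$ of all $b^{\nu r}$ tuples of length $r$. Then it contains a close tuple with probability at most

$$\phi\,b^\nu(2/n)^{r-1}.\tag{5}$$

Put $r_0=\lceil\nu/2\rceil$. By (5) and a union bound over $A$, w.h.p. no independent tuple of length $r_0$ is close.

Call an independent tuple *special* if $\chi(y)=\sum_t\lambda_t\chi(x^t)$ for some instantiation $y$ and some coefficients $\lambda_t$ that are all nonzero. We bound the fraction of special tuples of length $r<r_0$ by adapting an argument of Odlyzko [15].

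For a special tuple, there is a set $J\subseteq A$ of at most $r$ attributes on which the encodings remain independent. There are at most $(2b)^\nu$ choices of $J$ and $y|_J$. Fix one choice, draw a tuple uniformly at random, and condition on its restriction to $J$. If the tuple is to be special with this choice, then $\lambda$ is now determined and has no zero entry. Moreover, every $i\in A\setminus J$ must satisfy

$$\sum_{t:\,x^t_i=1}\lambda_t\in\{0,1\}.\tag{6}$$

Erdős [9] proved that the sum of a uniformly random subset of $w$ nonzero reals takes any given value with probability at most $\binom w{\lfloor w/2\rfloor}2^{-w}$. This is at most $(w+1)^{-1/2}$. We apply it after conditioning on $W=\{t:x_i^t\in\{1,2\}\}$. The size of $W$ is binomial with parameters $r$ and $2/b$, so $\mathbb E\,(|W|+1)^{-1}\le b/(2r)$. By Jensen's inequality, (6) has probability at most $\sqrt{2b/r}$.

The events (6) are independent for different $i$, and there are at least $\nu/2$ of them. For any constant $r_1\ge2b$ and all $r_1\le r<r_0$, the fraction of special tuples is thus at most $(2b)^\nu(2b/r_1)^{\nu/4}$. By (5), the probability that some $A$ has a close special tuple of such a length is at most

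$$n\,2^n\,b^\nu(2b)^\nu(2b/r_1)^{\nu/4}.$$

This is $o(1)$ if $r_1$ is a large enough constant.

Now assume that neither kind of close tuple exists, and take any $A$ and $I$. From the instantiations with $T(x)\in I$, choose a maximal independent tuple. It has fewer than $r_0$ members. For each $y$ with $T(y)\in I$, the vector $\chi(y)$ is a linear combination of their encodings. The members with nonzero coefficients form a close special tuple, so there are fewer than $r_1$ of them. Thus $\chi(y)$ lies in one of at most $n^{r_1}$ subspaces of dimension less than $r_1$. Each such subspace contains at most $2^{r_1}$ zero-one vectors, since it projects injectively onto fewer than $r_1$ coordinates. So we can take $D_0=2r_1$. □

**Proof of Theorem 5.1** Ties between classes have probability zero, and relabelling the classes changes only the fixed thresholds. So it suffices to treat class $c_1$. Let $\Delta=\sigma^{-d}b^{-\nu}$. Assume that $|\theta|\le R_0$, and assume the conclusions of Lemma A.5 and of Lemma A.4 for the sizes $\nu$ and $n-\nu$. For large $n$, these hold with probability at least $1-\epsilon$.

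Call an instance *marginal* if it is in class $c_1$ and the first coordinate of its score is at most $5\Delta$. Split the attributes into two sets of sizes $\nu$ and $n-\nu$. By Lemma A.4, for all $t\in[0,1]$ outside a set of measure at most $2\eta\le1/2$, these sets have instantiations $x$ and $y$ with

$$|\theta_1+S(x)_1-t-3\Delta|\le\Delta,\qquad|S(y)_1+t|\le\Delta,$$

and with the other $d-1$ coordinates of the score of $(x,y)$ negative. The first coordinate lies in $[\Delta,5\Delta]$, so $(x,y)$ is marginal. Any one $x$ serves a set of values $t$ of measure at most $2\Delta$. Hence there are at least $1/(4\Delta)$ marginal instances.

Take a DNNF of size $s\ge1$ for $c_1$. Eliminate constants, conjoin the tautology $\bigvee_v(E_i=v)$ wherever an attribute is missing, and make all and-gates binary. This standard smoothing [6] gives an equivalent DNNF with $O(ns)$ gates. Its root mentions every attribute, and the children of each or-gate mention the same attributes as the gate.

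For an accepted instance $\mathbf e$, walk down from the root as follows. At an or-gate, move to a child that accepts $\mathbf e$. At an and-gate, move to a child that mentions more than $n/2$ attributes, and stop if there is none. The walk stops at an and-gate $g(\mathbf e)$. Let $A_1$ and $A_2$ be the attribute sets of its children, and let $A_3$ contain the remaining attributes. Each of the three sets has size at most $\nu$.

If we change $\mathbf e$ on $A_1\cup A_2$ to any instantiation that satisfies $g(\mathbf e)$, the result is still accepted. Indeed, every gate on the walk stays true, because at each earlier and-gate the other child mentions no attribute of $A_1\cup A_2$.

Now let $\mathbf e$ and $\mathbf e'$ be marginal instances with $g(\mathbf e)=g(\mathbf e')$. For each $r\in\{1,2,3\}$, the instance that agrees with $\mathbf e'$ on $A_r$ and with $\mathbf e$ elsewhere is accepted. For $r=1,2$ this follows by applying the preceding paragraph to $\mathbf e$, and for $r=3$ by applying it to $\mathbf e'$. The first coordinate of the score of an accepted instance is nonnegative, so

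$$S(\mathbf e|_{A_r})_1-S(\mathbf e'|_{A_r})_1\le5\Delta.$$

Thus, over all marginal instances that stop at a given gate, the values $T(\mathbf e|_{A_r})$ lie in an interval of length $5\Delta\sqrt n$. For large $n$, this interval is covered by $n^2$ intervals of length $b^{-\nu}/n$. By Lemma A.5, at most $n^{3(D_0+2)}$ marginal instances stop at any one gate. Therefore

$$O(ns)\cdot n^{3D_0+6}\ge\frac1{4\Delta}=\frac{\sigma^db^\nu}4.$$

For large $n$, this gives $s\ge b^{n/2}/n^D$ with $D=3D_0+8$. Since $D$ does not depend on $\epsilon$, the bound holds w.h.p. □

**Proof of Theorem 5.2** Split the attributes into two halves. We write $x$ for an instantiation of the first half and $y$ for one of the second, and call both *points*. There are $N=O(b^{n/2})$ points. By sharing prefixes, we build a conjunction for every point using $O(b^{n/2})$ edges in total.

The instance $(x,y)$ is in a given class iff $d$ inequalities hold. Each compares a number depending on $x$ with a number depending on $y$, and is strict or weak according to the tie-breaking rule. For each $r\le d$, order the points so that $x$ comes after $y$ exactly when inequality $r$ holds.

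For a set $Z$ of points, we build a circuit $\mathcal C(Z,r)$ that accepts the pairs $(x,y)$ from $Z$ satisfying the first $r$ inequalities. If $Z$ contains no pair, the circuit is false. Otherwise, let $\mathcal C(Z,0)=(\bigvee_{x\in Z}x)\wedge(\bigvee_{y\in Z}y)$. For $r>0$, split $Z$ into a lower half $Z_0$ and an upper half $Z_1$ in order $r$. Let $Z'$ contain the points $x$ of $Z_1$ and the points $y$ of $Z_0$, and put

$$\mathcal C(Z,r)=\mathcal C(Z_0,r)\vee\mathcal C(Z_1,r)\vee\mathcal C(Z',r-1).$$

The three disjuncts are mutually exclusive. The only pairs not considered have $x\in Z_0$ and $y\in Z_1$, and these violate inequality $r$. So the circuit is a correct deterministic DNNF. Its maximum size over sets of at most $N$ points satisfies $s_0(N)=O(N)$ and

$$s_r(N)\le s_r(\lfloor N/2\rfloor)+s_r(\lceil N/2\rceil)+s_{r-1}(N)+3.$$

Hence $s_d(N)=O(N\log^dN)=O(n^{m-1}b^{n/2})$. □

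**Proof of Theorem 6.1** Pathwidth equals vertex separation number [14]. That is, there is an order in which, for every $k$, at most $p$ of the first $k$ attributes have a neighbor among the last $n-k$. Call these the boundary attributes.

The posterior log-odds is the prior log-odds plus one vector for each attribute. That vector depends only on the attribute and its parents among the attributes, which form a clique of the attribute graph. So once the boundary values are fixed, the first $k$ attributes affect the log-odds only through an additive vector.

The proof of Theorem 2.1 applies to arbitrary vectors $s$. Hence at most $b^p(b^{n-k}+1)^d$ classifiers arise by instantiating the first $k$ attributes. Using one node for each of them gives an ODD of size at most

$$\sum_{k=0}^n\min\big\{b^k,\ 2^db^{p+d(n-k)}\big\}=O\big(b^{(dn+p)/m}\big).\qquad\square$$
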